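# Forward steps beyond the cocoercivity bound in an inertial algorithm for split equality problems

Claude

*Autonomous unpublished manuscript*

*Abstract.* Jolaoso and Mewomo proposed an inertial algorithm for split equality problems $Ax=By$. They stated its strong convergence for forward step sizes $\lambda<2\max\{\mu_1,\mu_2\}$, where $\mu_1,\mu_2$ are the constants of inverse strong monotonicity on the two sides. We show that this range is too large, but that the classical bound $2\min\{\mu_1,\mu_2\}$ can nevertheless be exceeded. Let $\mu_1$ be the smaller constant, let $A$ be bounded below, and let $[A,-B]$ have closed range. For a fixed relaxation of the self-adaptive step we find an explicit threshold. Below it the algorithm converges strongly if the first forward operator has a small enough Lipschitz constant. Above it, linear data make the algorithm diverge for every complex pair $(A,B)$ whose ranges meet nontrivially. The Lipschitz restriction is unnecessary on a smaller range, which still extends beyond $2\mu_1$. The two ranges coincide when $AA^*+BB^*$ is a multiple of the identity and the relaxation is at least one. When the first constraint is a single equation, the threshold also covers Lipschitz operators that are merely monotone, and some that are not monotone.

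*Keywords:* split equality; variational inclusion; generalized equilibrium problem; quasi-nonexpansive mapping; forward–backward step; self-adaptive step size

*Classification:* 47H05, 47H09, 47J25, 65K15

## 1. Introduction

Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Moudafi's split equality problem [14] asks for points $x$ and $y$, each subject to its own constraints, with $Ax=By$. Put
$$H=H_1\times H_2,\qquad G(x,y)=Ax-By,\qquad V=\ker G .$$
Following López et al. [10], Zhao [20] enforced the equality by a gradient step that uses no operator norm. For a fixed relaxation $\rho\in(0,2)$ this step is
$$Wz=z-\gamma(z)G^*Gz,\qquad \gamma(z)=\rho\,\frac{\|Gz\|^2}{\|G^*Gz\|^2},\tag{1.1}$$
with $Wz=z$ for $z\in V$.

**Definition 1.1** (see [3]). Let $\mu\in\mathbb R$. A mapping $f$ on a Hilbert space is *$\mu$-comonotone* if
$$\langle fx-fx',x-x'\rangle\ge\mu\|fx-fx'\|^2\qquad\text{for all }x,x'.$$
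For $\mu>0$ this is inverse strong monotonicity, also called cocoercivity. For $\mu=0$ it is monotonicity.

**1.1 The forward step size.** Jolaoso and Mewomo [9] impose on each of $x$ and $y$ a monotone inclusion, a generalized mixed equilibrium problem and countably many fixed point constraints. Their algorithm treats the inclusions by the maps $J_\lambda^{M_l}(I-\lambda f_l)$, $l=1,2$, where $f_l$ is $\mu_l$-inverse strongly monotone and $J_\lambda^{M_l}=(I+\lambda M_l)^{-1}$. Their main result [9, Theorem 3.7] allows
$$0<\lambda<2\max\{\mu_1,\mu_2\}.\tag{1.2}$$
Its proof uses the nonexpansiveness of both maps, which is guaranteed only for $\lambda\le2\min\{\mu_1,\mu_2\}$. The minimum is the usual choice in split inclusion problems, see [13].

The maximum may be a slip, and Example 4.1 shows that the theorem fails with it. It does, however, raise a real question: to what extent can one side, through the equation $Ax=By$, stabilize an expansive step on the other?

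**1.2 Earlier work on long forward steps.** The averagedness constant of a composition was found by Ogura and Yamada [15] and Combettes and Yamada [4]. Huang, Ryu and Yin [8] proved it tight for two factors. Forward–backward steps with $2\mu<\lambda<4\mu$ are treated by Giselsson [6], Giselsson and Moursi [7], and Bartz, Dao and Phan [1]. These are the closest results known to us. They restore convergence by under-relaxing the whole iteration, which the algorithm of [9] does not do.

For merely monotone operators one usually changes the method, by a second forward evaluation [18], a reflection [12] or a running average [11]. Sharp parameter ranges for the last two devices are studied in [16], [17]. Compensation between the monotonicity constants of the terms of a sum is studied in [5].

Here we leave the algorithm unchanged. The second variable plays a role resembling that of the running average in Malitsky's method [11], although it has its own constraints and lives in a different space.

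**1.3 The threshold.** The relevant feature of the coupling is
$$q=\inf\{t\ge0:\ \|x\|\le t\|y\|\text{ whenever }Ax=By\}.$$
It is finite if $A$ is bounded below, and equals $\|A^{-1}B\|$ if $A$ is invertible. A finite $q$ is positive exactly when the ranges of $A$ and $B$ meet nontrivially. Put
$$\theta=1-\frac{2\mu_1}{\lambda},\qquad R=(1+q^2)\frac{\rho}{2-\rho}+R_1+q^2R_2,$$
where $R_1,R_2$ are the explicit constants (3.2) of the remaining steps on the two sides. Suppose that $G$ has closed range, that $q<\infty$, and that the other forward steps obey their classical bounds. We prove the following.

- If $\theta R<1$ and $f_1$ satisfies an explicit Lipschitz bound, the algorithm converges strongly. No such bound is needed if $\theta\widehat R<1$, for an explicit $\widehat R\ge R$ (Theorem 3.7).
- If $\theta R>1$, the spaces are complex and $q>0$, then it diverges for suitable linear data, with $\|f_1\|$ as small as we please. In the same setting it can diverge whenever two forward steps exceed their classical bounds (Theorem 3.9).
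- If $AA^*+BB^*$ is a multiple of the identity and $\rho\ge1$, then $\widehat R=R$. For such complex pairs with $q>0$, this identifies the valid part of (1.2), apart from one endpoint (Corollary 3.10).
- For the problem $f_1x=0$, $0\in M_2y$, $Ax=By$, with $f_1$ merely monotone and Lipschitz and $\lambda$ small, the threshold is $\rho+q^2=1$ (Corollary 3.11). Thus a weaker coupling step can give convergence where a stronger one does not.

## 2. Preliminaries

The first two lemmas are standard.

**Lemma 2.1** ([19]). *Let $s_n\ge0$ and $s_{n+1}\le(1-a_n)s_n+a_n\sigma_n$, where $a_n\in[0,1]$, $\sum a_n=\infty$ and $\limsup\sigma_n\le0$. Then $s_n\to0$.*

**Lemma 2.2** ([2]). *The following hold in a Hilbert space.*

1. *If $Q$ is nonexpansive, $a_n\rightharpoonup a$ and $a_n-Qa_n\to0$, then $Qa=a$.*
2. *The fixed point set of a quasi-nonexpansive mapping is closed and convex.*
3. *If $f$ is everywhere defined, monotone and Lipschitz, and $M$ is maximal monotone, then the zero set of $f+M$ is closed and convex.*

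**Lemma 2.3.** *The inequality*
$$\|Qa-Qp\|^2\le\|a-p\|^2-\nu\|(a-Qa)-(p-Qp)\|^2\tag{2.1}$$
*holds in each of the following cases.*

1. *$Q=I-sf$ with $s>0$ and $f$ $\mu$-comonotone, and $\nu=2\mu/s-1$.*
2. *$Q$ is firmly nonexpansive, and $\nu=1$.*
3. *$Q=\beta I+(1-\beta)S$ with $\beta\in(0,1)$ and $\|Sx-p\|\le\|x-p\|$ for all $x$, and $\nu=\beta/(1-\beta)$.*

PROOF: For (1), expand the square. Case (2) is the definition. In case (3) we have $Qp=p$, $a-Qa=(1-\beta)(a-Sa)$ and $\|Qa-p\|^2\le\|a-p\|^2-\beta(1-\beta)\|a-Sa\|^2$. $\square$

From now on $G\ne0$ has closed range, and $P$ is the orthogonal projection onto $V^\perp$. Define
$$R_0=\frac{\rho}{2-\rho},\qquad \chi=\inf_{z\notin V}\frac{\|Gz\|^2}{\|G^*Gz\|\,\|Pz\|},\qquad k=\sqrt{1-\rho(2-\rho)\chi^2}.$$
Since $\|Gz\|^2=\langle G^*Gz,Pz\rangle$, we have $\chi\le1$. Since $G$ is bounded below on $V^\perp$, we have $\chi>0$. Hence $|1-\rho|\le k<1$. If $GG^*=AA^*+BB^*$ is a multiple of the identity, then $G^*G$ is a multiple of $P$, and $\chi=1$.

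**Lemma 2.4.** *Let $z\in H$, $p\in V$ and $d=z-Wz$. Then $d\in V^\perp$ and*
$$\|z-p\|^2-\|Wz-p\|^2=\|Pz\|^2-\|PWz\|^2=\frac{\|d\|^2}{R_0}.\tag{2.2}$$
*Moreover, $\|d\|\ge\rho\chi\|Pz\|$ and $\|PWz\|\le k\|Pz\|$.*

PROOF: We may assume $z\notin V$. The vector $d$ lies in the range of $G^*$, and $\langle d,z-p\rangle=\gamma(z)\|Gz\|^2=\|d\|^2/\rho$. This gives (2.2). Also $\|d\|=\rho\|Gz\|^2/\|G^*Gz\|\ge\rho\chi\|Pz\|$. Inserting this in (2.2) gives the last claim. $\square$

**Lemma 2.5.** *If $q<\infty$, there is a linear map $K:H_2\to H_1$ with $\|K\|\le q$ such that $\Lambda(x,y)=x-Ky$ vanishes on $V$. In particular, $\Lambda=\Lambda P$ and $\|\Lambda\|^2\le1+q^2$.*

PROOF: Put $Ky=x$ for $(x,y)\in V$. This defines a linear map of norm at most $q$ on a subspace of $H_2$. Extend it to the closure by continuity, and by zero on the orthogonal complement. $\square$

**Lemma 2.6.** *Let $f$ be $L$-Lipschitz and $\mu$-comonotone, with $\mu L>-1$. Then $f^{-1}(w)$ is closed and convex for every $w$. If $a_n\rightharpoonup a$ and $fa_n\to w$, then $fa=w$.*

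PROOF: Both claims follow once we show that $fa=w$ is equivalent to
$$\langle w-fx,a-x\rangle\ge\mu\|w-fx\|^2\qquad\text{for all }x.$$
One implication is comonotonicity. For the other, choose $s>0$ with $s+\mu>0$ and $sL<1$. The contraction principle gives an $x$ with $x=a+s(w-fx)$. For this $x$ the inequality reads $(s+\mu)\|w-fx\|^2\le0$. Thus $fx=w$ and $x=a$. $\square$

We regard a complex Hilbert space with inner product $(\cdot|\cdot)$, linear in the first variable, as a real one with $\langle\cdot,\cdot\rangle=\operatorname{Re}(\cdot|\cdot)$.

**Lemma 2.7.** *Let $a\neq0$ and $d$ belong to a complex Hilbert space, and let $\sigma\in\mathbb R$. Suppose that $\langle d,a\rangle\ge\sigma\|d\|^2$ and $\|d\|\le\varepsilon\|a\|$, where $\varepsilon|\sigma|\le1/8$. Then there is a bounded monotone complex-linear operator $N$ such that $Z=N(I+\sigma N)^{-1}$ is well defined and $\sigma$-comonotone, $Za=d$, and $\|Z\|\le5\varepsilon$.*

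PROOF: Put $a'=a-\sigma d$, so that $\|a'\|\ge\frac78\|a\|$ and $\langle d,a'\rangle\ge0$. Write $d=\alpha a'+d'$ with $(d'|a')=0$. Then $\operatorname{Re}\alpha\ge0$. Define
$$Nx=\alpha x+\frac{(x|a')d'-(x|d')a'}{\|a'\|^2}.$$
The second term is skew-adjoint, so $N$ is monotone. Also $Na'=d$ and $\|N\|\le2\|d\|/\|a'\|\le3\varepsilon$. Hence $I+\sigma N$ is invertible, $\|Z\|\le5\varepsilon$ and $Za=d$. Finally, for $x=x'+\sigma Nx'$ we have $\langle Zx,x\rangle=\langle Nx',x'\rangle+\sigma\|Zx\|^2\ge\sigma\|Zx\|^2$. $\square$

## 3. Main results

We make the following assumptions, with $l=1,2$.

- (a) $G\ne0$ has closed range, and $q<\infty$.
- (b) $M_l$ is maximal monotone on $H_l$, and $f_l:H_l\to H_l$ is $\mu_l$-comonotone. Here $\mu_1\in\mathbb R$, $\mu_2>0$, and $f_1$ is $L$-Lipschitz.
- (c) $\phi_l:H_l\to H_l$ is $\eta_l$-comonotone with $\eta_l>0$, and $E_l:H_l\to H_l$ is firmly nonexpansive.
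- (d) For $i\ge1$, $S_{l,i}:H_l\to H_l$ is quasi-nonexpansive and $I-S_{l,i}$ is demiclosed at $0$. The map $h:H\to H$ is a contraction with constant $\kappa<1$.
- (e) The set $\Gamma$ of all $p=(p_1,p_2)\in V$ satisfying
$$0\in(f_l+M_l)p_l,\qquad p_l=E_l(I-r\phi_l)p_l,\qquad p_l=S_{l,i}p_l\quad(i\ge1)$$
is nonempty. Here $r>0$ is fixed.

In [9], $h=(h_1,h_2)$ and $E_l$ is the resolvent, with parameter $r$, of a mixed equilibrium problem. The middle condition in (e) is then the generalized mixed equilibrium problem. The following is [9, Algorithm 3.1], in the form used in its proof, with $r_n=r$ and the step (1.1).

**Algorithm 3.1.** Choose $z_0,z_1\in H$ and write $z_n=(x_n,y_n)$. For $n\ge1$ put
$$\begin{aligned}
\bar z_n&=z_n+\frac{\omega_n(z_n-z_{n-1})}{\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|},\\
z_{n+1}&=\xi_nh(z_n)+(1-\xi_n)T_nW\bar z_n,
\end{aligned}$$
with $\bar z_n=z_n$ if $z_n=z_{n-1}$. Here $T_n(x,y)=(T_{1,n}x,T_{2,n}y)$ and
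$$T_{l,n}=U_{l,n}\,E_l\,(I-r\phi_l)\,J_\lambda^{M_l}\,(I-\lambda f_l),\qquad U_{l,n}=\beta^l_{n,0}I+\sum_{i=1}^n\beta^l_{n,i}S_{l,i}.\tag{3.1}$$

Note that $\|\bar z_n-z_n\|\le\omega_n$.

**Assumption 3.2.** The parameters satisfy:

- (C1) $\xi_n\in(0,1)$, $\xi_n\to0$ and $\sum\xi_n=\infty$;
- (C2) $\omega_n\ge0$ and $\omega_n/\xi_n\to0$;
- (C3) $\beta^l_{n,i}\ge0$, $\sum_{i=0}^n\beta^l_{n,i}=1$, $\beta^l_{n,0}\ge\beta_l$ for some $\beta_l\in(0,1)$, and $\liminf_n\beta^l_{n,i}>0$ for each $i$;
- (C4) $0<r<2\min\{\eta_1,\eta_2\}$, $0<\lambda<2\mu_2$ and $\lambda\ge2\mu_1$.

The last inequality costs no generality, since $\mu_1$ may be decreased. It says that $\theta=1-2\mu_1/\lambda\ge0$.

**Remark 3.3.** We call the five factors of $T_{l,n}$ the *steps on side $l$*, and $I-\lambda f_1$ the *long step*. Lemma 2.3 assigns to each step $j$ a constant $\nu_j$, with $\beta=\beta_l$ for $U_{l,n}$. It equals $-\theta$ for the long step and is positive for the others.

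Let $R_l$ be the sum of $1/\nu_j$ over the steps on side $l$ other than the long step. This is the additive quantity in the composition rule of [4]. Explicitly,
$$R_1=1+\frac{2\eta_1}{2\eta_1-r}+\frac{1-\beta_1}{\beta_1},\qquad R_2=\frac{2\mu_2}{2\mu_2-\lambda}+\frac{2\eta_2}{2\eta_2-r}+\frac{1-\beta_2}{\beta_2}.\tag{3.2}$$

For a problem with fewer constraints, any step other than $I-\lambda f_1$ and $J_\lambda^{M_2}$ may be *omitted*. This means that its data are trivial, so that the step is the identity, and that its term $1/\nu_j$ and its condition in (C4) are dropped. Our results hold for every choice of omitted steps unless one is specified. We put
$$R=(1+q^2)R_0+R_1+q^2R_2,\qquad \widehat R=(1+q^2)\frac{1+k}{1-k}+R_1+q^2R_2 .$$
Then $\widehat R\ge R$, with equality if $\chi=1$ and $\rho\ge1$.

We prove convergence under either of the conditions
$$\theta R<1\quad\text{and}\quad\lambda L\le\frac{\rho\chi(1-\theta R)}{16},\tag{I}$$
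$$\theta\widehat R<1.\tag{II}$$

Fix $p\in\Gamma$, and put $g(x,y)=\lambda(f_1x-f_1p_1)$. For $z\in H$ and $n\ge1$ write
$$u=Wz,\qquad t=T_nu,\qquad d_0=z-u.$$
Apply the steps on side $l$ in order, starting both from $u_l$ and from $p_l$. If the step $Q_j$ receives the inputs $a$ and $a^*$ respectively, put
$$d_j=(a-Q_ja)-(a^*-Q_ja^*).$$
For the long step this vector is $g(u)$. The second sequence of inputs returns to $p_l$ after each forward–backward pair.

We regard $H_1,H_2$ as subspaces of $H$, and write $\sum'$ for sums over the steps other than the long one. Set
$$D=\frac{\|d_0\|^2}{R_0}+{\sum}'\nu_j\|d_j\|^2,\qquad X=X_n(z)=RD+\|g(u)\|^2 .$$
Adding the displacements, and then the relations (2.1) and (2.2), gives
$$z-t=d_0+g(u)+{\sum}'d_j,\tag{3.3}$$
$$\|t-p\|^2\le\|z-p\|^2-D+\theta\|g(u)\|^2.\tag{3.4}$$
The distance to $p$ may therefore increase. We correct it by a term that vanishes on $V$.

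**Lemma 3.4.** *Assume (I) or (II). There are constants $\delta,C>0$ and a contraction $\Psi:H\to H$ with $\Psi(p)=0$ such that*
$$\Phi(z)=\|z-p\|^2+\langle\Psi(z),Pz\rangle$$
*satisfies, for all $z$ and $n$,*
$$\Phi(t)\le\Phi(z)-\delta X,\qquad \|z-t\|+\|Pt\|+\|\Psi(t)\|\le C\sqrt X.\tag{3.5}$$

PROOF: By (3.3) and Lemma 2.4, the norms of $z-t$, $u-t$, $Pz$ and $Pt$ are at most a constant times $\sqrt X$. So is $\|g(t)\|\le\|g(u)\|+\lambda L\|u-t\|$. This gives the second estimate for both choices of $\Psi$ below.

*Case (I).* Put $\ell=\lambda L$, $\tau=\frac12(\theta+1/R)<1/R$ and $\Psi=2\tau\Lambda^*g$. Since $R\ge(1+q^2)\rho/2$ and $\ell\le\rho/16$, the Lipschitz constant of $\Psi$ is at most $1/4$. We have
$$\Phi(z)=\|z-p\|^2+\tau b(z),\qquad b(z)=2\langle g(z),\Lambda z\rangle .$$

Let $\Delta=\Lambda(z-t)$. By (3.3), $\Delta-g(u)=\Lambda(d_0+\sum'd_j)$. The operator $\Lambda$ has norm at most $\sqrt{1+q^2}$ on $H$, at most $1$ on $H_1$, and at most $q$ on $H_2$. The Cauchy–Schwarz inequality therefore gives
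$$\|\Delta-g(u)\|^2\le RD.\tag{3.6}$$
Equivalently, $-2\langle g(u),\Delta\rangle\le RD-\|g(u)\|^2-\|\Delta\|^2$. Hence
$$\begin{aligned}
b(t)-b(z)&=-2\langle g(u),\Delta\rangle-2\langle g(t)-g(u),\Delta\rangle+2\langle g(t)-g(z),\Lambda z\rangle\\
&\le RD-\|g(u)\|^2+\|g(t)-g(u)\|^2+2\|g(t)-g(z)\|\,\|\Lambda z\|.
\end{aligned}\tag{3.7}$$

The first components of $u-t$ and $z-t$ have norm at most $\|g(u)\|+\sqrt{RD}\le\sqrt{2X}$. By Lemmas 2.4 and 2.5,
$$\|\Lambda z\|\le\frac{\sqrt{1+q^2}\,\|d_0\|}{\rho\chi}\le\frac{\sqrt X}{\rho\chi}.$$
So the last two terms of (3.7) add up to at most
$$\Big(2\ell^2+\frac{2\sqrt2\,\ell}{\rho\chi}\Big)X\le\frac{4\ell}{\rho\chi}X\le\frac{1-\theta R}{4}X .$$
By the choice of $\tau$,
$$-D+\theta\|g(u)\|^2+\tau\big(RD-\|g(u)\|^2\big)=-\frac{1-\theta R}{2R}X .$$
Adding $\tau$ times (3.7) to (3.4) proves (3.5) with $\delta=(1-\theta R)/(4R)$.

*Case (II).* Choose $k'\in(k,1)$ so close to $k$ that
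$$R'=(1+q^2)\frac{1+k'}{1-k'}+R_1+q^2R_2$$
satisfies $\theta R'<1$. Put $\Psi=-(1-k')P$ and
$$D'=\frac{1-k'}{1+k'}\|P(u-t)\|^2+{\sum}'\nu_j\|d_j\|^2 .$$
By (3.3), $g(u)=\Lambda P(u-t)-\Lambda\sum'd_j$. As in (3.6), this gives $\|g(u)\|^2\le R'D'$. By (3.4) and (2.2),
$$\Phi(t)-\Phi(z)\le-k'\|Pz\|^2+\|Pu\|^2-(1-k')\|Pt\|^2-{\sum}'\nu_j\|d_j\|^2+\theta\|g(u)\|^2 .$$
Now use $\|P(u-t)\|^2\le(1+k')\big(\|Pu\|^2/k'+\|Pt\|^2\big)$ and $\|Pu\|\le k\|Pz\|$. We obtain
$$\Phi(t)-\Phi(z)\le-\Big(k'-\frac{k^2}{k'}\Big)\|Pz\|^2-(1-\theta R')D'.$$
Since $X\le R\|Pz\|^2+(R+R')D'$, this proves (3.5). $\square$

Since $\Psi$ is a contraction and $\Psi(p)=Pp=0$, there is $c>0$ with
$$c\|z-p\|^2\le\Phi(z)\le2\|z-p\|^2.\tag{3.8}$$
The next estimate shows that the correction term does not affect which solution the viscosity step selects.

**Lemma 3.5.** *Assume (I) or (II). Then $\{z_n\}$ is bounded, and*
$$\Phi(z_{n+1})\le\big(1-(1-\kappa)\xi_n\big)\Phi(z_n)+\xi_n\sigma_n,$$
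*where*
$$\sigma_n=2\langle h(p)-p,z_n-p\rangle-\frac{\delta X_n(\bar z_n)}{2\xi_n}+o(1).$$

PROOF: Write $X_n=X_n(\bar z_n)$, $t_n=T_nW\bar z_n$, $N_n=\|z_n-p\|$, and $e_n=z_{n+1}-t_n=\xi_n(h(z_n)-t_n)$. The letter $C$ denotes constants independent of $n$. By (3.5) and (3.8),
$$\sqrt{X_n}\le C(1+N_n),\qquad \|t_n-z_n\|\le\omega_n+C\sqrt{X_n},\qquad\|e_n\|\le C\xi_n(1+N_n).$$
For all $z,e\in H$,
$$\Phi(z+e)\le\Phi(z)+2\langle e,z-p\rangle+\|e\|\big(\|\Psi(z)\|+\|Pz\|\big)+2\|e\|^2 .$$
Applying this at $z_n$ and at $t_n$, and using (3.5), we get
$$\begin{aligned}
\Phi(\bar z_n)&\le\Phi(z_n)+C\omega_n(1+N_n),\\
\Phi(z_{n+1})&\le\Phi(\bar z_n)-\delta X_n+2\langle e_n,t_n-p\rangle+C\|e_n\|\sqrt{X_n}+2\|e_n\|^2 .
\end{aligned}$$
Moreover,
$$\begin{aligned}
\langle h(z_n)-t_n,t_n-p\rangle&\le\langle h(z_n)-z_n,z_n-p\rangle+C(1+N_n)\|t_n-z_n\|\\
&\le-(1-\kappa)N_n^2+\langle h(p)-p,z_n-p\rangle+C(1+N_n)\big(\omega_n+\sqrt{X_n}\big).
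\end{aligned}$$
By Young's inequality, the terms containing $\sqrt{X_n}$ contribute at most $\frac\delta2X_n+C\xi_n^2(1+N_n^2)$. Hence, with $\varepsilon_n=C(\xi_n+\omega_n/\xi_n)\to0$,
$$\Phi(z_{n+1})\le\Phi(z_n)-\frac\delta2X_n-2(1-\kappa)\xi_nN_n^2+2\xi_n\langle h(p)-p,z_n-p\rangle+\varepsilon_n\xi_n(1+N_n^2).\tag{3.9}$$

For large $n$, (3.9) and (3.8) give
$$\Phi(z_{n+1})\le\Big(1-\frac{1-\kappa}2\xi_n\Big)\Phi(z_n)+C\xi_n .$$
So $\{\Phi(z_n)\}$ and $\{z_n\}$ are bounded. The stated estimate now follows from (3.9) and $2N_n^2\ge\Phi(z_n)$. $\square$

**Lemma 3.6.** *Assume (I) or (II). Then $\Gamma$ is closed and convex. If $\bar z_n\rightharpoonup z^*$ and $X_n(\bar z_n)\to0$ along a subsequence, then $z^*\in\Gamma$.*

PROOF: Suppose first that $\mu_1<0$, that is, $\theta>1$. Since $\widehat R\ge1$, condition (I) must hold, and $R<1$. The step $J_\lambda^{M_1}$ would contribute $1$ to $R$, so it is omitted and $M_1=0$. Also
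$$-\mu_1L=\frac{\lambda L(\theta-1)}2\le\frac{\lambda L}{2R}\le\frac1{16}.$$
Thus Lemma 2.6 applies to $f_1$ whatever the sign of $\mu_1$. The zero set of $f_1+M_1$ is closed and convex, by Lemma 2.6 if $\mu_1<0$ and by Lemma 2.2(3) otherwise. Lemma 2.2 covers the remaining constraints.

Along the subsequence, $P\bar z_n$, $d_0$, $g(u)$ and all $d_j$ tend to zero. In particular $z^*\in V$. The displacement of a forward–backward pair is the sum of its two vectors $d_j$. So on side $l$ the displacements of both pairs and of $U_{l,n}$ tend to zero, and their inputs converge weakly to $z_l^*$.

The three pairs that do not contain the long step are nonexpansive. By Lemma 2.2(1), they fix the corresponding components of $z^*$.

Let $a_n$ be the input of the long step. Then $f_1a_n\to f_1p_1$, so $f_1z_1^*=f_1p_1$ by Lemma 2.6. Also $a_n-J_\lambda^{M_1}(a_n-\lambda f_1p_1)\to0$. Lemma 2.2(1), applied to $a\mapsto J_\lambda^{M_1}(a-\lambda f_1p_1)$, gives $0\in(f_1+M_1)z_1^*$.

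Finally, quasi-nonexpansiveness gives
$$\sum_{i=1}^n\beta^l_{n,i}\|a-S_{l,i}a\|^2\le2\langle a-U_{l,n}a,a-p_l\rangle .$$
At the inputs of $U_{l,n}$ the right side tends to zero. By (C3) and demiclosedness, $S_{l,i}z_l^*=z_l^*$ for every $i$. $\square$

**Theorem 3.7.** *Suppose that (a)–(e), Assumption 3.2, and either (I) or (II) hold. Then the sequence generated by Algorithm 3.1 converges strongly to the unique $p\in\Gamma$ with*
$$\langle h(p)-p,z-p\rangle\le0\qquad\text{for all }z\in\Gamma.$$

PROOF: The point $p$ is the fixed point of the contraction $P_\Gamma h$, where $P_\Gamma$ is the metric projection. We use it in the preceding lemmas. By Lemmas 2.1 and 3.5 and (3.8), it suffices to show that $\limsup\sigma_n\le0$.

Otherwise $\sigma_n\ge a>0$ along a subsequence. Since $\{z_n\}$ is bounded, $X_n(\bar z_n)=O(\xi_n)\to0$ along it. Passing to a further subsequence, we may assume that $z_n$, and hence $\bar z_n$, converges weakly to some $z^*$. By Lemma 3.6, $z^*\in\Gamma$. Then $a\le2\langle h(p)-p,z^*-p\rangle\le0$, a contradiction. $\square$

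We now show that the condition $\theta R<1$ cannot be relaxed beyond the case of equality. Call $(A,B)$ a *complex pair* if the three spaces are complex and $A,B$ are complex-linear. Every real pair gives a complex pair $(A\oplus A,B\oplus B)$ with the same $q$.

Let a complex pair, the constants $\rho,\lambda,r,\mu_l,\eta_l,\beta_l$, and the list of omitted steps be given. We say that Algorithm 3.1 *can diverge* if, for every $L>0$, there are bounded linear operators satisfying (b)–(d) with the following properties.

- Each $E_l$ is the resolvent of a continuous monotone bifunction, and $S_{l,i}=S_l$ is nonexpansive and independent of $i$.
- Let $h=0$ and $\beta^l_{n,0}=\beta_l$. For all sequences satisfying (C1) and (C2), there are starting points for which $\|z_n\|\to\infty$ geometrically.

Since the data are linear, $0\in\Gamma$. In Lemma 3.8 and Theorem 3.9, sums over $j$ run over all steps that are not omitted, including the long one, and $l$ denotes the side of step $j$. The lemma does not use (C4).

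**Lemma 3.8.** *Let $(A,B)$ be a complex pair satisfying (a), and let $v\in V$ with $v_1\ne0$. Suppose that there are $w_0\in V^\perp$, $w_j\in H_l$ and $\varpi\in\mathbb R$ such that each $(w_j|v_l)$ is real and*
$$w_0+\sum_jw_j=-\varpi v,\qquad \mathcal Q:=-\frac{\|w_0\|^2}{R_0}-\sum_j\nu_j\|w_j\|^2>0 .$$
*Then Algorithm 3.1 can diverge.*

PROOF: We prescribe a slowly rotating, expanding orbit and then construct operators that produce it. Since $q<\infty$, we have $v_2\ne0$ and $(v_1,0)\notin V$. Call $I-\lambda f_1$ and $J_\lambda^{M_2}$ the *distinguished* steps.

*Step 1: prescribing the coupling step.* The operator $G^*G$ is invertible on $V^\perp$. For $0\ne d\in V^\perp$ put
$$\tilde d=(G^*G)^{-1}d,\qquad e(d)=\tilde d/\gamma(\tilde d),$$
and let $e(0)=0$. The function $\gamma$ is scale invariant and at least $\rho/\|G\|^2$. Hence $e$ is continuous and positively homogeneous. The point $z=v+e(d)$ satisfies $z-Wz=d$.

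*Step 2: the orbit.* Take $w_0'\in V^\perp$ and $w_j'\in H_l$ with $w_0'+\sum_jw_j'=0$. These corrections will be chosen in Step 3. For small $\varepsilon>0$ put
$$d_0=i\varepsilon w_0+\varepsilon^2w_0',\qquad z=v+e(d_0),\qquad\zeta=(1+\varepsilon^3)\exp(i\varepsilon\varpi).$$
Then $z=v+\varepsilon e(iw_0)+o(\varepsilon)$, and
$$(1-\zeta)z=-i\varepsilon\varpi v+\varepsilon^2\bar w+o(\varepsilon^2),\qquad \bar w=\tfrac12\varpi^2v-i\varpi\, e(iw_0).$$
For the undistinguished steps put $d_j=i\varepsilon w_j+\varepsilon^2w_j'$. Define the two remaining vectors by
$$d_0+\sum_jd_j=(1-\zeta)z.\tag{3.10}$$
They have the form $i\varepsilon w_j+\varepsilon^2(w_j'+\bar w_l)+o(\varepsilon^2)$.

Let $a_j$ be $(Wz)_l$ minus the vectors $d_{j'}$ of the earlier steps on side $l$. Then $a_j=v_l+\varepsilon a_j'+o(\varepsilon)$, where $a_j'$ does not depend on the corrections. We want step $j$ to send $a_j$ to $a_j-d_j$. The slack in (2.1), taken at $p=0$, is then
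$$s_j=\|a_j\|^2-\|a_j-d_j\|^2-\nu_j\|d_j\|^2=2\langle d_j,a_j\rangle-(1+\nu_j)\|d_j\|^2 .$$
Since $\langle iw_j,v_l\rangle=0$,
$$s_j=\varepsilon^2\big(b_j+2\langle w_j',v_l\rangle\big)+o(\varepsilon^2),\tag{3.11}$$
where the numbers $b_j$ do not depend on the corrections. Telescoping, and using (3.10) and (2.2), we find
$$\sum_js_j=(1-|\zeta|^2)\|z\|^2-\frac{\|d_0\|^2}{R_0}-\sum_j\nu_j\|d_j\|^2=\varepsilon^2\mathcal Q+o(\varepsilon^2).$$
Taking zero corrections shows that $\sum_jb_j=\mathcal Q$.

*Step 3: sharing the slack.* Let $m$ be the number of steps, and put $b_j'=\mathcal Q/m-b_j$, so that $\sum_jb_j'=0$. The vector $\psi=P(v_1,0)$ satisfies
$$\langle\psi_1,v_1\rangle=-\langle\psi_2,v_2\rangle=\|\psi\|^2>0 .$$
Hence there is a real multiple $w_0'$ of $\psi$ such that, for both $l=1$ and $l=2$, the sum of the $b_j'$ on side $l$ equals $-2\langle(w_0')_l,v_l\rangle$.

For the undistinguished steps put $w_j'=b_j'v_l/(2\|v_l\|^2)$. Define the other two corrections by $w_0'+\sum_jw_j'=0$. Then $2\langle w_j',v_l\rangle=b_j'$ for every $j$. By (3.11), all $s_j$ are positive for small $\varepsilon$.

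*Step 4: the operators.* We have $\|d_j\|/\|a_j\|=O(\varepsilon)$. Apply Lemma 2.7 with $\sigma=(1+\nu_j)/2$. It gives operators $N_j$ and $Z_j$ with $Z_ja_j=d_j$ and $\|Z_j\|=O(\varepsilon)$. Each $I-Z_j$ is a step of the required kind.

- For the forward steps, $\sigma=\mu_l/\lambda$ or $\eta_l/r$. Take $f_l=Z_j/\lambda$ or $\phi_l=Z_j/r$. For small $\varepsilon$, $f_1$ is $L$-Lipschitz.
- For the resolvents, $\sigma=1$ and $I-Z_j=(I+N_j)^{-1}$. Take $M_l=N_j/\lambda$, or the bifunction $(a,a')\mapsto\langle N_ja,a'-a\rangle/r$ on $H_l\times H_l$.
- For the last step, $\sigma=1/(2(1-\beta_l))$. Then $S_l=I-Z_j/(1-\beta_l)$ is nonexpansive and $U_{l,n}=I-Z_j$.

*Step 5: divergence.* The map $T_n=T$ is complex-linear, and $TWz=\zeta z$ by (3.10). Also $W(\alpha z)=\alpha Wz$ for $\alpha\in\mathbb C$. If $z_0,z_1\in\mathbb Cz$, all iterates therefore lie in $\mathbb Cz$, and $z_{n+1}=(1-\xi_n)\zeta\bar z_n$.

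Put $\Pi_n=\prod_{s=1}^{n-1}\big((1-\xi_s)|\zeta|\big)$. This grows geometrically, because $|\zeta|>1$ and $\xi_n\to0$. We have
$$\frac{\|z_{n+1}\|}{\Pi_{n+1}}\ge\frac{\|z_n\|}{\Pi_n}-\frac{\omega_n}{\Pi_n}.$$
It remains to choose $\|z_1\|$ larger than the finite sum $\sum_n\omega_n/\Pi_n$. $\square$

**Theorem 3.9.** *Let $(A,B)$ be a complex pair satisfying (a), with $q>0$. Algorithm 3.1 can diverge in each of the following cases.*

1. *Condition (C4) holds and $\theta R>1$.*
2. *Condition (C4) is dropped, and two of the forward steps that are not omitted have $\nu_j<0$, that is, a step size larger than twice the comonotonicity constant.*

PROOF: (1) The operator $Yv=(I-P)(v_1,0)$ on $V$ is self-adjoint, and $\langle Yv,v\rangle=\|v_1\|^2$. So $Y$ is positive, with norm $c_q=q^2/(1+q^2)$. Let $v$ run through unit vectors of $V$ with $\|v_1\|^2\to c_q$. Then $Yv-c_qv\to0$, and hence
$$\psi:=(1+q^2)P(v_1,0)=(v_1,-q^2v_2)+o(1).$$
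The numbers $(\psi_1|v_1)=-(\psi_2|v_2)=\|\psi\|^2/(1+q^2)$ are real.

Put $w_0=R_0\psi$ and $\varpi=q^2(R_0+R_2)$. For the undistinguished steps put $w_j=\psi_l/\nu_j$, and define the other two vectors by $w_0+\sum_jw_j=-\varpi v$. All $(w_j|v_l)$ are real.

The vector of the step $J_\lambda^{M_2}$ is
$$-\varpi v_2-(R_0+R_2-1)\psi_2=\psi_2+o(1),$$
and that of the long step is
$$-\varpi v_1-(R_0+R_1)\psi_1=-Rv_1+o(1).$$
Since $\|\psi_1\|^2\to c_q$ and $\|\psi_2\|^2\to q^2c_q$,
$$\mathcal Q\to\theta R^2c_q-(R_0+R_1)c_q-(R_0+R_2)q^2c_q=c_qR(\theta R-1)>0 .$$
So Lemma 3.8 applies for a suitable $v$.

(2) Take $v\in V$ with $v_1\ne0$. If both steps are on side $l$, assign them the vectors $v_l$ and $-v_l$, and put $\varpi=0$. Otherwise assign them $v_1$ and $v_2$, and put $\varpi=-1$. Let $w_0$ and all other $w_j$ be zero. Then $\mathcal Q>0$, and Lemma 3.8 applies. $\square$

We return to the range (1.2). Let $0<\mu_1<\mu_2$ and $0<q<\infty$, and let no step be omitted. On $[2\mu_1,2\mu_2)$, both $\theta R$ and $\theta\widehat R$ are continuous in $\lambda$ and increase strictly from $0$ to $\infty$. Let $\lambda^*$ and $\widehat\lambda$ be the respective points at which they equal $1$.

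**Corollary 3.10.** *In this setting, assume (a)–(e), (C1)–(C3) and $r<2\min\{\eta_1,\eta_2\}$. Then*
$$2\mu_1<\widehat\lambda\le\lambda^*<\frac{2(1+q^2)}{q^2/\mu_1+1/\mu_2}<2\mu_2 .$$
*Algorithm 3.1 converges strongly for all data if $0<\lambda<\widehat\lambda$. For a complex pair it can diverge if $\lambda^*<\lambda<2\mu_2$. If $AA^*+BB^*$ is a multiple of the identity and $\rho\ge1$, then $\widehat\lambda=\lambda^*$.*

PROOF: We have $R>1+2q^2\mu_2/(2\mu_2-\lambda)$. At the displayed harmonic mean, $\theta$ times the right side equals $1$. This gives the upper bound for $\lambda^*$. The other claims follow from Theorem 3.7 under (II), Theorem 3.9 and Remark 3.3. For $\lambda<2\mu_1$, first replace $\mu_1$ by $\lambda/2$. $\square$

**Corollary 3.11.** *Consider the problem*
$$f_1x=0,\qquad0\in M_2y,\qquad Ax=By,$$
*with $f_1$ monotone and $L$-Lipschitz and $M_2$ maximal monotone. Suppose that it has a solution, that (a), (C1) and (C2) hold, and that $h$ is a contraction. Omit all steps except $I-\lambda f_1$ and $J_\lambda^{M_2}$.*

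1. *If $\rho+q^2<1$, $\lambda>0$ and $\lambda L\le\rho\chi(1-\rho-q^2)/16$, then Algorithm 3.1 converges strongly.*
2. *If $\rho+q^2>1$, $q>0$ and the pair is complex, then it can diverge for every $\lambda>0$.*

PROOF: Here $\theta=1$, $R_1=0$ and $R_2=1$. Thus
$$R=\frac{\rho+2q^2}{2-\rho},\qquad1-R=\frac{2(1-\rho-q^2)}{2-\rho}.$$
Apply Theorem 3.7 under (I), and Theorem 3.9. $\square$

**Remark 3.12.** For the same problem with $\mu_1<0$, the inequality $\theta R<1$ reads
$$\lambda(1-\rho-q^2)>|\mu_1|(\rho+2q^2).$$
This is a lower bound on $\lambda$. When $\rho+q^2<1$ and $|\mu_1|L$ is small, it is compatible with (I), so some nonmonotone operators are covered.

On the other hand, retaining the step $J_\lambda^{M_1}$ makes $R>1$. By Theorem 3.9, inverse strong monotonicity of $f_1$ cannot in general be replaced by monotonicity once an arbitrary $M_1$ is allowed.

## 4. Numerical examples

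The computations below are exact. Throughout, $h=0$, $\omega_n=0$ and $f_2=0$. The step $I-\lambda f_2$, the equilibrium steps and the fixed point steps are omitted.

**Example 4.1.** Let $H_1=H_2=H_3=\mathbb C$, $A=B=I$, $\rho=1$ and $\mu_1=1$. Then $q=\chi=1$ and $R=\widehat R=4$. The algorithm converges for all data if $\lambda<8/3$, and can diverge if $\lambda>8/3$. The classical bound is $2$.

For an explicit instance take $\lambda=3$ and
$$f_1x=\frac{1+3i}{10}\,x,\qquad M_1x=-\frac{i}{12}\,x,\qquad M_2y=\frac i{12}\,y .$$
Then $f_1$ is $1$-inverse strongly monotone and $\Gamma=\{0\}$. The map $W$ is the projection onto the diagonal. The mean $m_n=(x_n+y_n)/2$ satisfies $m_{n+1}=(1-\xi_n)\zeta m_n$, where
$$\zeta=\frac12\Big(\frac{7-9i}{10}\cdot\frac4{4-i}+\frac4{4+i}\Big)=\frac{77-39i}{85},\qquad|\zeta|^2=\frac{298}{289}>1 .$$
So $\|z_n\|\to\infty$ whenever $m_1\ne0$. Since $f_2=0$ is $2$-inverse strongly monotone, (1.2) holds. Hence [9, Theorem 3.7] is false as stated.

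**Example 4.2.** Let the spaces be $\mathbb C$, and let $A=I$, $B=I/2$, $f_1x=ix$ and $M_1=M_2=0$. Then $q=1/2$ and $\chi=1$.

For $\rho=1$, each iteration multiplies the component of $z_n$ in $V$ by $(1-\xi_n)(1-i\lambda/5)$. If this component is initially nonzero, the iterates are unbounded for every $\lambda>0$. For $\rho=1/2$, Corollary 3.11 gives strong convergence from every starting point whenever $0<\lambda\le1/128$.

**Example 4.3.** The Lipschitz restriction in (I) cannot simply be deleted. Let the spaces be $\mathbb R$, and let $A=B=I$, $\rho=1/2$, $f_1=I$ and $\lambda=3$. Let $M_1=0$, and let $M_2$ be the normal cone of $\{0\}$.

Even if the step $J_\lambda^{M_1}$ is counted, $\theta R=\frac13\cdot\frac83<1$. Yet $y_1=0$ gives $y_n=0$ and $x_{n+1}=-\frac32(1-\xi_n)x_n$, which diverges for $x_1\ne0$.

**Remark 4.4.** Three cases are not settled here: the boundary $\theta R=1$; the exact range without a Lipschitz restriction when $\widehat R>R$; and the exact range for an individual real pair that has no complex structure.

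## References

[1] Bartz S., Dao M. N., Phan H. M., *Conical averagedness and convergence analysis of fixed point algorithms*, J. Global Optim. **82** (2022), 351–373.

[2] Bauschke H. H., Combettes P. L., *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] Bauschke H. H., Moursi W. M., Wang X., *Generalized monotone operators and their averaged resolvents*, Math. Program. **189** (2021), 55–74.

[4] Combettes P. L., Yamada I., *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl. **425** (2015), 55–70.

[5] Dao M. N., Phan H. M., *Adaptive Douglas–Rachford splitting algorithm for the sum of two operators*, SIAM J. Optim. **29** (2019), 2697–2724.

[6] Giselsson P., *Nonlinear forward-backward splitting with projection correction*, SIAM J. Optim. **31** (2021), 2199–2226.

[7] Giselsson P., Moursi W. M., *On compositions of special cases of Lipschitz continuous operators*, Fixed Point Theory Algorithms Sci. Eng. (2021), Paper No. 25.

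[8] Huang X., Ryu E. K., Yin W., *Tight coefficients of averaged operators via scaled relative graph*, J. Math. Anal. Appl. **490** (2020), 124211.

[9] Jolaoso L. O., Mewomo O. T., *Approximating solutions of split equality of some nonlinear optimization problems using an inertial algorithm*, Comment. Math. Univ. Carolin. **61** (2020), 277–312.

[10] López G., Martín-Márquez V., Wang F., Xu H.-K., *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems **28** (2012), 085004.

[11] Malitsky Y., *Golden ratio algorithms for variational inequalities*, Math. Program. **184** (2020), 383–410.

[12] Malitsky Y., Tam M. K., *A forward-backward splitting method for monotone inclusions without cocoercivity*, SIAM J. Optim. **30** (2020), 1451–1472.

[13] Moudafi A., *Split monotone variational inclusions*, J. Optim. Theory Appl. **150** (2011), 275–283.

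[14] Moudafi A., *Alternating CQ-algorithms for convex feasibility and split fixed-point problems*, J. Nonlinear Convex Anal. **15** (2014), 809–818.

[15] Ogura N., Yamada I., *Non-strictly convex minimization over the fixed point set of an asymptotically shrinking nonexpansive mapping*, Numer. Funct. Anal. Optim. **23** (2002), 113–137.

[16] Shehu Y., *The sharp step-size constant for one-call reflection splittings on monotone inclusions*, arXiv:2609.18373 (2026).

[17] Soe S., Tam M. K., Vetrivel V., *GRAAL for variational inequalities revisited: sharp parameter range and adaptive step sizes*, arXiv:2610.34975 (2026).

[18] Tseng P., *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[19] Xu H.-K., *Iterative algorithms for nonlinear operators*, J. London Math. Soc. (2) **66** (2002), 240–256.

[20] Zhao J., *Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms*, Optimization **64** (2015), 2619–2630.
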